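\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\lin}{\mathsf{lin}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Expressing Linear Orders with Small NNF Circuits Requires\\
$\log\log n$ Violations of Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear orders over $n$ candidates, encoded by pairwise comparisons, have no
DNNF circuits of size $2^{o(n)}$. We determine how often decomposability must
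fail for this to change. Consider NNF circuits without auxiliary variables in
which every certificate contains at most $d\ge1$ non-decomposable binary
conjunctions. The smallest such circuit for linear orders has size
$2^{n/2^{\Theta(2^d/\sqrt d)}}\,n^{\Theta(1)}$. The least $d$ that permits
polynomial size is
$\log_2\log_2 n+\frac12\log_2\log_2\log_2 n\pm O(1)$. In contrast, a plain
conjunction of deterministic DNNF circuits of polynomial size needs
$\Omega((n/\log n)^{1/4})$ conjuncts.
\end{abstract}

\section{Introduction}

Circuits in \emph{Decomposable Negation Normal Form (DNNF)} are a central
language of knowledge compilation~\cite{DM02}, and several judgment aggregation
procedures become tractable when the integrity constraint is written in
it~\cite{dH18a}. De Haan~\cite{dH18b} showed that the constraint saying that the
pairwise comparisons of $n$ candidates form a linear order has DNNF size
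$2^{\Theta(n)}$. He also observed that it is a conjunction of $O(n^3)$ clauses.
The first representation is large, and none of its conjunctions has arguments
that share a variable. The second is small, and has many such conjunctions. We
ask how many are needed.

Call a binary conjunction whose arguments share a variable a \emph{defect}. Let
$s_d(n)$ be the least size of an NNF circuit that expresses linear orders, uses
only the comparison variables, and has at most $d$ defects in each certificate.
This model covers familiar ways of handling a constraint that is too large to
compile. It contains conjunctions of $d+1$ DNNF circuits and disjunctions of
such conjunctions. With polynomial overhead, it also contains indexed binary
decision diagrams with $d+1$ layers~\cite{JBAAF97,BSSW98}. We show that, for
$d\ge1$ and with absolute constants,
\begin{equation}\label{eq:main}
  \log s_d(n)=\frac{n}{2^{\Theta(2^d/\sqrt d)}}+\Theta(\log n).
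\end{equation}
Thus the exponential lower bound survives any constant number of defects, and
then disappears abruptly. For an explicit function
$\kappa(n)=\log\log n+\frac12\log\log\log n+O(1)$, polynomial size is possible
with $d=\kappa(n)+1$, whereas $d=\kappa(n)-5$ forces size $2^{n^{1/4-o(1)}}$.

Our small circuits combine deterministic DNNF circuits by both conjunctions and
disjunctions. We show that the disjunctions matter. A plain conjunction of
deterministic DNNF circuits of polynomial size needs
$\Omega((n/\log n)^{1/4})$ conjuncts.

To our knowledge, no superpolynomial lower bound was known even for $s_1(n)$,
and there are two obstacles to deriving one from earlier work. First, the
conditional argument recalled in~\cite{dH18b} rests on efficient optimization
over DNNF circuits. This is lost with the first defect, since satisfiability of
a conjunction of two decision diagrams is NP-hard~\cite{FHS78}. (For the same
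reason, our upper bound gives no efficient aggregation algorithm.) Second, one
cannot go through lower bounds for programs that read each variable a bounded
number of times~\cite{BRS93,BJS01}. A tournament is transitive exactly if its
out-degrees $o_v$ satisfy $\sum_v\binom{o_v}2=\binom n3$~\cite{KBS40}, and a
read-twice branching program of polynomial size can test this.

We build on the following ideas. As in~\cite{dH18b}, we turn
rectangles~\cite{BCMS16} into edge colorings of the complete graph and gain a
constant factor from each of many disjoint triangles. Combining several
partitions by random choices is standard for branching
programs~\cite{BRS93,BJS01}. The double logarithm comes from the
\emph{orientation covering number} of Esperet, Gimbel and King~\cite{EGK10},
which Janzer~\cite{Jan21} determined for complete graphs. The pigeonhole step in
Lemma~\ref{lem:separated} and the assignment of edges to endpoints in
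Theorem~\ref{thm:upper} are adapted from this line of work, which goes back to
scrambling sets of orders~\cite{Spe71}. To obtain circuit bounds from it, we
show that arbitrary decompositions look like orientations on a small random
sample, and we give a weighted count of transitive triples that small circuits
can evaluate one orientation at a time.

\section{Preliminaries}

We write $\log$ for the binary logarithm and put
$w(d)=\binom{d}{\lfloor d/2\rfloor}$. The Dedekind number $M(d)$ is the number
of upward closed families of subsets of $[d]$; in particular $M(0)=2$.
Kleitman~\cite{Kle69} proved that $\log M(d)=(1+o(1))\,w(d)$ as $d\to\infty$.

\subsection{Boolean Functions Expressing Linear Orders}

Let $n\ge3$ and $X_n=\{x_{u,v}:1\le u<v\le n\}$. We identify these variables
with the edges of the complete graph $\K_n$, and write $x_{v,u}$ for
$\neg x_{u,v}$. An assignment to $X_n$ is a tournament, in which $u\prec v$ if
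$x_{u,v}$ is true; we then call $v$ a \emph{successor} of $u$. The function
$\lin_n$ accepts the $n!$ linear orders, that is, the tournaments without a
cyclic triple. The set of assignments to $X_n$ that satisfy $f$ is denoted by
$\Mod(f)$.

\subsection{DNNF Circuits and Defects}

An \emph{NNF circuit} is a rooted acyclic digraph whose leaves are literals or
constants and whose other nodes are $\vee$-nodes or $\wedge$-nodes. Every
$\wedge$-node has two children. The \emph{size} is the number of nodes plus the
number of arcs. For a node $g$, let $\Var(g)$ be the set of variables that occur
below $g$.

An $\wedge$-node with children $g_1,g_2$ is a \emph{defect} if
$\Var(g_1)\cap\Var(g_2)\ne\emptyset$. A \emph{DNNF circuit} is an NNF circuit
without defects. It is \emph{deterministic} if no assignment satisfies two
children of the same $\vee$-node.

A \emph{certificate} is obtained by keeping one outgoing arc of every
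$\vee$-node and taking the part that is reachable from the root. An assignment
satisfies the circuit if and only if it satisfies all leaves of some
certificate.

\begin{definition}
An NNF circuit is \emph{$d$-defective} if each of its certificates contains at
most $d$ defects of the circuit. We let $s_d(n)$ be the least size of a
$d$-defective circuit over $X_n$ that expresses $\lin_n$.
\end{definition}

Since $\lin_n$ depends on every variable, $s_d(n)\ge\binom n2\ge n$.

We use the standard \emph{smoothing} transformation~\cite{Dar01}. It turns a
satisfiable DNNF circuit of size $s$ over $X_n$ into an equivalent one of size
$O(sn^2)$ that has no constants, mentions all of $X_n$, and in which the
children of each $\vee$-node have the same variables. It preserves determinism.

\subsection{Products}

We need rectangles with many sides. Let $\chi$ be an edge coloring of $\K_n$
with color classes $Y_1,\dots,Y_q$. A \emph{product} with respect to $\chi$ is a
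set $R_1\times\dots\times R_q$ with $R_i\subseteq\{0,1\}^{Y_i}$. Equivalently,
it is a set of assignments that is closed under copying the values of one color
class from one member to another. The coloring and the product are
\emph{$\eps$-fine} if every class has at most $\eps n^2/2$ edges.

\begin{observation}\label{obs:mono}
In an $\eps$-fine coloring, at most $\sqrt\eps\,n^3$ ordered triples of vertices
form a monochromatic triangle.
\end{observation}
\begin{proof}
A class with $e$ edges and adjacency matrix $A$ contributes
$\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}=(2e)^{3/2}\le
2e\sqrt\eps\,n$ triples. The numbers $2e$ sum to less than $n^2$.
\end{proof}

\section{The Results}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all $d\ge0$ and $n\ge3$,
\[ \log s_d(n)\ \ge\ \frac{c\,n}{17^{d}\,M(d)^{12}}. \]
\end{theorem}

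The proof has four lemmas. The first two cover the models of a $d$-defective
circuit by few intersections of $d+1$ fine products. The other two show that
such an intersection is small if it contains only linear orders.

\begin{lemma}\label{lem:conj}
A $d$-defective circuit $C$ of size $s$ is equivalent to a disjunction of at
most $s^d$ terms, each a conjunction of $d+1$ DNNF circuits of size at most $s$.
\end{lemma}
\begin{proof}
There are at most $s^d$ sets $G$ of at most $d$ defects. For each of them,
obtain $C_G$ from $C$ by replacing each defect outside $G$ by $\bot$, and each
defect in $G$ by a $\vee$-node that keeps only the first child. No set $\Var(g)$
grows, so every node of $C_G$ is the root of a DNNF circuit. Let $T_G$ be the
conjunction of the following nodes, evaluated in $C_G$: the root, and the former
second child of each member of $G$. Repeat a conjunct if there are fewer than
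$d+1$.

Suppose that an assignment satisfies $T_G$. By induction from the leaves, every
node that is true in $C_G$ is true in $C$. For a member of $G$, this uses that
$T_G$ makes its second child true in $C_G$. Hence the assignment satisfies $C$.
Conversely, suppose that an assignment satisfies a certificate of $C$ whose set
of defects is $G$. Then all nodes of that certificate are true in $C_G$, so
$T_G$ holds.
\end{proof}

The next lemma is a many-sided form of the rectangle covers
of~\cite{BCMS16}.

\begin{lemma}\label{lem:products}
Let $D$ be a DNNF circuit of size $s$ over $X_n$, and let
$4/n^2\le\eps\le1$. Then $\Mod(D)$ is a union of at most $(sn)^{O(1/\eps)}$
products that are $\eps$-fine. If $D$ is deterministic, they can be chosen
pairwise disjoint.
\end{lemma}
\begin{proof}
We may assume that $D$ is satisfiable, and we smooth it. Every certificate $T$
is now a tree, in which the leaves below a node $g$ mention each variable of
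$\Var(g)$ exactly once. In particular, $T$ determines one model.

Process $T$ from the leaves upwards. A leaf has weight $1$, and the weight of
any other node is the total weight of its unmarked children in $T$. Mark a node
if its weight exceeds $\eps n^2/4$. Nodes have at most two children in $T$, so
no weight exceeds $\eps n^2/2$. Cutting the arcs that enter marked nodes splits
$T$ into pieces, and the number of variables in a piece is the weight of its top
node. Hence the pieces define an $\eps$-fine coloring, and the set $H$ of marked
nodes has at most $2/\eps$ elements.

Let $g,g'\in H$. If $g$ is a proper ancestor of $g'$, then
$\Var(g)\supsetneq\Var(g')$, because $g$ has positive weight. If neither is an
ancestor of the other, their variable sets are disjoint. So $H$ alone determines
the ancestor relation on $H$, and with it the coloring. Two certificates with
the same marked set $H$ therefore have corresponding pieces, which have the same
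top node, the same variables, and the same marked nodes attached below.
Replacing a piece by the corresponding piece yields another certificate. Its
marked set is again $H$, since marked children do not contribute to weights.

Thus the models of the certificates with marked set $H$ form an $\eps$-fine
product. There are at most $(sn)^{O(1/\eps)}$ choices for $H$. If $D$ is
deterministic, each model has only one certificate, so the products are
disjoint.
\end{proof}

For the rest of this subsection, put
\[ k=d+1,\qquad m=M(d)+1,\qquad \eps=\frac1{(km^3)^2},\qquad
   \eta=\frac1{2\cdot4^k m^3}. \]
Given edge colorings $\chi_0,\dots,\chi_d$, call an ordered triple $(a,b,c)$ of
distinct vertices \emph{separated} if $\chi_j(ab)\ne\chi_j(bc)$ for every $j$.

\begin{lemma}\label{lem:separated}
Let $n\ge2km^3$. Any $\eps$-fine colorings $\chi_0,\dots,\chi_d$ of $\K_n$ have
at least $n^3/(2m^3)$ separated triples.
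\end{lemma}
\begin{proof}
Sample $m$ vertices independently and uniformly, and consider three events.
\begin{itemize}
\item Two samples coincide. This has probability at most $m^2/(2n)\le1/4$.
\item Two disjoint edges on the sample have the same color in some $\chi_j$.
  This has probability at most $k(m^4/8)\eps\le1/72$.
\item Some triangle on the sample is monochromatic in some $\chi_j$. By
  Observation~\ref{obs:mono}, this has probability at most
  $k(m^3/6)\sqrt\eps=1/6$.
\end{itemize}
With probability at least $1/2$, none of them occurs. We show that the sample
then contains a separated triple. The lemma follows by a union bound over the
fewer than $m^3$ ordered triples of samples.

On the sample, each color class of each $\chi_j$ is triangle-free and has no two
disjoint edges, so it is a star. Choose a center for each star. For distinct
sampled vertices $u,v$, let $S(u,v)$ be the set of those $j\in\{0,\dots,d\}$ for
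which $u$ is the center of the $\chi_j$-star containing $uv$. The sets $S(u,v)$
and $S(v,u)$ are complementary. Define the upward closed family
\[ \mathcal U_u=\{A\subseteq[d]: S(u,v)\subseteq A
   \text{ for some sampled }v\ne u\}. \]
Since $m>M(d)$, there are $a\ne b$ with $\mathcal U_a=\mathcal U_b$. Name them
so that $0\notin S(a,b)$. Then $S(a,b)\in\mathcal U_a=\mathcal U_b$, so there is
$c\ne b$ with $S(b,c)\subseteq S(a,b)$. We have $c\ne a$, because
$0\in S(b,a)$. Moreover, $S(b,c)\cap S(b,a)=\emptyset$. If $ab$ and $bc$ had the
same color in $\chi_j$, their star would have center $b$, and $j$ would lie in
this intersection. So $(a,b,c)$ is separated.
\end{proof}

The \emph{$i$-th block} of a linear order is the set of candidates in positions
$3i-2$, $3i-1$ and $3i$. Reordering a block changes only the three variables
inside it.

\begin{lemma}\label{lem:small}
Let $n\ge2km^3$, and let $R^0,\dots,R^d$ be $\eps$-fine products such that
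$R=R^0\cap\dots\cap R^d$ is contained in $\Mod(\lin_n)$. Then
$|R|\le n!\,e^{-\eta^2n/108}$.
\end{lemma}
\begin{proof}
Let $\chi_j$ be the coloring of $R^j$. Declare each class of each $\chi_j$ red
or green, independently and uniformly. Call an edge \emph{red} if all $k$
classes containing it are red, and \emph{green} if all are green. Call
$(a,b,c)$ \emph{good} if $ab$ is red and $bc$ is green. A separated triple is
good with probability $4^{-k}$. By Lemma~\ref{lem:separated}, we can fix an
outcome with at least $\eta n^3$ good triples. We have the following exchange
property.
\begin{itemize}
\item[$(*)$] Let $\alpha,\beta\in R$ differ only on red and green edges. Then
the assignment that agrees with $\beta$ on the green edges, and with $\alpha$
elsewhere, belongs to $R$.
\end{itemize}
Indeed, for each $j$ this assignment agrees with $\alpha$ on the red classes of
$\chi_j$ and with $\beta$ on its green classes, so it belongs to $R^j$.

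Call a set of three vertices good if it can be arranged as a good triple, and
fix one such arrangement for every good set. Take a uniformly random linear
order, and let $h$ be the number of good sets among its first
$t=\lceil\eta n/18\rceil$ blocks. Reveal these blocks one at a time. Before each
step at most $\eta n/6$ vertices have been used, and they meet at most
$\eta n^3/2$ ordered triples. So the next block is good with conditional
probability at least $\eta/2$. It follows that
\begin{equation}\label{eq:blocks}
  \E\big[(2/3)^h\big]\le(1-\eta/6)^t\le e^{-\eta^2n/108}.
\end{equation}

Now condition on the $t$ blocks, as sets, and on all variables except the edges
$ab$ and $bc$ of each good block $(a,b,c)$. In each good block, $b$ can still be
first, second or third. This leaves $3^h$ equally likely orders. Let $R'$ be the
set of those that lie in $R$.

Fix a good block. Given the value of $ac$, exactly one pair $(p,q)$ of values
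for $(ab,bc)$ makes the block cyclic, and the other three pairs correspond to
the positions of $b$. If one member of $R'$ had value $p$ on $ab$ and another
had value $q$ on $bc$, then $(*)$ would give a member of $R$ with a cyclic
triple. So some position of $b$ does not occur in $R'$. This holds for every
good block, and hence $|R'|\le2^h$. The claim follows from~\eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n<2km^3$, then $n\le17^dM(d)^{12}$ and the bound holds for any $c\le1$.
Otherwise $\eps\ge4/n^2$. Let $s=s_d(n)\ge n$. Apply Lemma~\ref{lem:conj}, and
then apply Lemma~\ref{lem:products} to every conjunct. This writes
$\Mod(\lin_n)$ as a union of at most $s^{O(k/\eps)}$ intersections of $k$
products that are $\eps$-fine. By Lemma~\ref{lem:small}, there must be at least
$e^{\eta^2n/108}$ of them. Therefore
\[ \log s=\Omega\Big(\frac{\eps\eta^2n}{k}\Big)
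  =\Omega\Big(\frac{n}{16^k k^3m^{12}}\Big)
  =\Omega\Big(\frac{n}{17^dM(d)^{12}}\Big).\qedhere \]
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
For all $d\ge1$ and $n\ge3$, we have
$s_d(n)\le2^{n/2^{w(d-1)}}\cdot n^{O(1)}$, where the constant in the exponent is
absolute.
\end{theorem}

Let $\kappa(n)$ be the least $r$ with $w(r)\ge\log n$. For $d=\kappa(n)+1$ the
bound is already polynomial, so we may assume $d\le\kappa(n)+1$. Put $r=d-1$,
$h=\lfloor r/2\rfloor$ and $L=w(r)$. Then $L\le2w(\kappa(n)-1)<2\log n$.

Give every vertex $v$ a label $v_1\dots v_L\in\{0,1\}^L$, using each label at
most $\lceil n/2^L\rceil$ times. The vertices with a given label form a
\emph{group}. The \emph{level} of an edge between two groups is the first
position in which the two labels differ. Its \emph{lower end} is the endpoint
with $0$ in that position, and the other endpoint is its \emph{upper end}.

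Let $A_1,\dots,A_L$ be the $h$-element subsets of $[r]$, and put
$\omega(p,q)=|A_p\setminus A_q|$. This function is symmetric, and it is positive
exactly if $p\ne q$. We assign a weight to each set of three vertices. The
weight is $0$ if the set lies in one group, and $1$ if it meets exactly two
groups. If it meets three groups, its edges have levels $p,p,q$ for some $p<q$,
and its weight is $\omega(p,q)$.

Let $W^*$ be the total weight of all triples. Given a tournament, let $W$ be the
total weight of its transitive triples. Then
\begin{equation}\label{eq:criterion}
  \lin_n\text{ holds}\iff
  \text{every group is transitive and }W=W^*.
\end{equation}

We split $2W$ into $d+1$ summands. The following quantities depend on a vertex
$v$, which we omit from the notation. Let $c_0$ be the number of successors of
$v$ in its own group. For $p\in[L]$, let $c_p$ be the number of successors that
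are joined to $v$ by an edge of level $p$, and let $I_p$ be the total weight of
the triples formed by $v$ and two of these $c_p$ successors. For $j\in[r]$, and
with $p$ ranging over $[L]$, put
\[ P=\sum_{v_p=0}c_p,\quad Q=\sum_{v_p=1}c_p,\quad
   P_j=\sum_{v_p=0,\ j\in A_p}c_p,\quad
   Q_j=\sum_{v_p=1,\ j\notin A_p}c_p. \]

\begin{lemma}\label{lem:identity}
Every tournament satisfies $2W=F_0+F_1+\dots+F_d$, where
\begin{align*}
F_0&=\sum_v\Big(2c_0P+hP^2+2\sum_{v_p=0}I_p\Big),\\
F_j&=-\sum_v(P_j-Q_j)^2\qquad(1\le j\le r),\\
F_d&=\sum_v\Big(2c_0Q+(r-h)Q^2+2\sum_{v_p=1}I_p\Big).
\end{align*}
\end{lemma}
\begin{proof}
A transitive triple has exactly one vertex that precedes the other two, and a
cyclic triple has none. Counting each transitive triple at that vertex gives
\[ W=\sum_v\Big(c_0(P+Q)+\sum_{p\in[L]}I_p
     +\sum_{1\le p<q\le L}\omega(p,q)c_pc_q\Big). \]
It remains to check that, for every $v$,
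\[ \sum_{p,q\in[L]}\omega(p,q)c_pc_q
   =hP^2+(r-h)Q^2-\sum_{j\in[r]}(P_j-Q_j)^2. \]
Expand the right-hand side. An ordered pair $(p,q)$ with $v_p=v_q=0$ receives
the coefficient $h-|A_p\cap A_q|=\omega(p,q)$. An ordered pair with $v_p=v_q=1$
receives $(r-h)-(r-|A_p\cup A_q|)=\omega(p,q)$. If $v_p=0$ and $v_q=1$, the
pairs $(p,q)$ and $(q,p)$ together receive
$2|A_p\setminus A_q|=2\omega(p,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Say that a function $f$ is \emph{tabulated} on a set of variables if, for each
value $z$, we have built a DNNF node $[f=z]$ over these variables that expresses
$f=z$. If $f$ and $f'$ are tabulated on disjoint sets, then any function
$\phi(f,f')$ is tabulated by
\[ [\phi(f,f')=z]\ =\bigvee_{\phi(y,y')=z}[f=y]\wedge[f'=y']. \]
All values below are integers, or pairs of integers, of absolute value
$n^{O(1)}$. So each such step adds $n^{O(1)}$ to the size.

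\emph{The summands $F_j$ with $1\le j\le r$.}
Assign each edge of level $p$ to its lower end if $j\in A_p$, and to its upper
end otherwise. The value $P_j-Q_j$ at $v$ is a signed count over the edges
assigned to $v$, so we can tabulate it one edge at a time. Distinct vertices
receive disjoint sets of edges. We can therefore square these values and add
them up. This gives nodes $D_{j,z}=[F_j=z]$ of polynomial total size.

\emph{The summand $F_0$.}
Fix $v$, and fix $p$ with $v_p=0$. Consider the strings of length at most $L$
that begin with $v_1\dots v_{p-1}1$. For each such string we tabulate a pair
$(c,I)$. Here $c$ is the number of successors of $v$ whose label has this string
as a prefix, and $I$ is the total weight of the triples formed by $v$ and two of
them. For a string of length $L$, we have $I=\binom c2$. For a string of length
$q-1<L$, let $(c',I')$ and $(c'',I'')$ belong to its two extensions by one
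symbol. These are tabulated on disjoint sets, and
\[ (c,I)=\big(c'+c'',\ I'+I''+\omega(p,q)c'c''\big). \]
The shortest string yields $(c_p,I_p)$. There are at most $2^{L+1}\le2n^2$
strings.

By summing over $p$, we tabulate $(P,\sum_{v_p=0}I_p)$ on the edges with lower
end $v$. On the same edges we then tabulate, for each $0\le t<n$, the function
$f_{v,t}=2tP+hP^2+2\sum_{v_p=0}I_p$.

Inside each group $B$ we use the subset recursion for linear orders
(see~\cite{dH18b,DDFGR17}). For $\emptyset\ne U\subseteq B$, let
\[ E_{U,z}=\bigvee_{v\in U}\bigvee_y\Big(
   \bigwedge_{u\in U\setminus\{v\}}x_{v,u}\ \wedge\ [f_{v,|U|-1}=y]\ \wedge\
   E_{U\setminus\{v\},\,z-y}\Big), \]
and let $E_{\emptyset,z}$ be $\top$ if $z=0$ and $\bot$ otherwise. The node
$E_{U,z}$ mentions only edges inside $U$ and edges with their lower end in $U$.
Hence these conjunctions, written in binary form, are not defects. The node
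$E_{B,z}$ says that $B$ is transitive and that its vertices contribute $z$ to
$F_0$. Distinct groups use disjoint variables, so we can add their
contributions. We obtain DNNF nodes $D_{0,z}$ saying that every group is
transitive and $F_0=z$. Their total size is
$2^{\lceil n/2^L\rceil}n^{O(1)}$.

\emph{The summand $F_d$.}
The nodes $D_{d,z}$ are built in the same way, using upper ends.

\emph{The circuit.}
Let $G_{0,z}=D_{0,z}$, and for $1\le j\le d$ let
\begin{equation}\label{eq:chain}
  G_{j,z}=\bigvee_y\big(G_{j-1,z-y}\wedge D_{j,y}\big).
\end{equation}
By~\eqref{eq:criterion} and Lemma~\ref{lem:identity}, the node $G_{d,2W^*}$
expresses $\lin_n$. Only the conjunctions in~\eqref{eq:chain} can be defects,
and a certificate contains at most one of them for each $j$.
\end{proof}

\subsection{The Threshold}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give~\eqref{eq:main}, by
Kleitman's theorem, the estimate $w(d)=\Theta(2^d/\sqrt d)$, and the bound
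$s_d(n)\ge n$. They also locate the transition to polynomial size.

\begin{corollary}\label{cor:threshold}
We have $\kappa(n)=\log\log n+\frac12\log\log\log n+O(1)$. If
$d\ge\kappa(n)+1$, then $s_d(n)=n^{O(1)}$. If $d\le\kappa(n)-5$, then
$s_d(n)\ge2^{n^{1/4-o(1)}}$.
\end{corollary}
\begin{proof}
The first claim follows from the estimate for $w$, and the second from
Theorem~\ref{thm:upper}. For the third, it suffices to take $d=\kappa(n)-5$.
Since $w(r+1)/w(r)\to2$ and $w(\kappa(n)-1)<\log n$, we have
$w(d)\le(\frac1{16}+o(1))\log n$. So $17^dM(d)^{12}\le n^{3/4+o(1)}$, and
Theorem~\ref{thm:lower} applies.
\end{proof}

The lower bound applies in particular when defects are counted in the whole
circuit. For that measure we have the following upper bound.

\begin{proposition}\label{prop:total}
There are NNF circuits of polynomial size for $\lin_n$ that have
$O(\log n\log\log n)$ defects in total.
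\end{proposition}
\begin{proof}
For $d=\kappa(n)+1$, no group has more than one vertex, so every $D_{j,z}$
expresses just $F_j=z$. Each of the $O(\log n)$ bits of $F_j$ is a disjunction
of such nodes, and so is its negation. From these bits, $O(d\log n)$ binary
gates test whether $\sum_jF_j=2W^*$. Moving negations to the inputs at most
doubles their number.
\end{proof}

There is also a consequence for testing transitivity with little memory. A
\emph{$k$-pass program} is a non-uniform algorithm that reads $X_n$ exactly $k$
times. Each pass follows an order that is fixed in advance, and different passes
may use different orders. For comparison, $k$ passes over one adversarially
ordered stream require $\Omega(n/k)$ bits of memory~\cite{CGMV20}.

\begin{proposition}
For large $n$, the least number of passes with which $\lin_n$ can be computed in
$O(\log n)$ bits of memory lies between $\kappa(n)-3$ and
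$2\lceil\log\log n\rceil+2$.
\end{proposition}
\begin{proof}
The statement that a given pass leads from one given memory state to another is
computed by an ordered decision diagram, and hence by a DNNF circuit, of
polynomial size. Chaining the passes as in~\eqref{eq:chain}, with memory states
in place of partial sums, gives a $(k-1)$-defective circuit of size
$kn^{O(1)}$. So the lower bound follows from Corollary~\ref{cor:threshold}.

For the upper bound, let $\ell=\lceil\log\log n\rceil$. Give the vertices
distinct labels of length $2^\ell$, and name the levels by the strings in
$\{0,1\}^\ell$. With $c_p$, $P$ and $Q$ as before, the number of transitive
triples is $\sum_v\big(\binom P2+\binom Q2+PQ\big)$. We compute this number and
compare it with $\binom n3$. The sums of $\binom P2$ and of $\binom Q2$ take one
pass each.

The product $PQ$ is the sum of $c_pc_q$ over all levels $p,q$ with $v_p=0$ and
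$v_q=1$. For $i\in[\ell]$ and $e\in\{0,1\}$, one pass handles the pairs $(p,q)$
that first differ in position $i$ and have $p_i=e$. It assigns an edge of level
$p$ to its lower end if $p_i=e$, and to its upper end otherwise. For each vertex
$v$ and each string of length $i-1$, it reads the edges assigned to $v$ whose
level begins with that string. It counts the successors of $v$ separately along
the edges where $v$ is the lower end and where it is the upper end, and adds the
product of the two counts to the running total.
\end{proof}

\subsection{Plain Conjunctions}

All disjunctions inside the nodes $D_{j,z}$ have mutually exclusive arguments.
So $\lin_n$ is a disjunction of conjunctions of $\kappa(n)+2$ deterministic DNNF
circuits of polynomial size. It is also a single conjunction of $n$ such
circuits: the triangles $\{a,b,c\}$ with a given value of $a+b+c$ modulo $n$ are
edge-disjoint, so one circuit can check them all. We show that a single
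conjunction needs polynomially many.

\begin{theorem}\label{thm:plain}
Let $s\ge n$. If $\lin_n$ is a conjunction of $k$ deterministic DNNF circuits
over $X_n$, each of size at most $s$, then $k=\Omega\big((n/\log s)^{1/4}\big)$.
\end{theorem}

Let $n\ge6$ and $t=\lfloor n/6\rfloor$. Let $\mu$ be the uniform distribution on
linear orders. To sample from $\nu$, draw an order from $\mu$, choose one of its
first $t$ blocks uniformly, and give that block one of its two cyclic
orientations, uniformly. The next lemma adapts arguments for set
disjointness~\cite{Raz92,BJKS04}.

\begin{lemma}\label{lem:corruption}
If $R$ is an $\eps$-fine product with $\mu(R)=e^{-\Delta}>0$, then
\[ \nu(R)\ge\mu(R)\Big(1-16\sqrt\eps-\Delta/t-17\sqrt{\Delta/t}\Big). \]
\end{lemma}
\begin{proof}
Draw an order from $\mu$, and write $R$ also for the event that it lies in $R$.
By Jensen's inequality, every random variable $Z$ satisfies
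\begin{equation}\label{eq:jensen}
  \E[Z\mid R]\le\Delta+\ln\E[e^Z].
\end{equation}
By Observation~\ref{obs:mono}, each of the first $t$ blocks is monochromatic
with probability at most $\sqrt\eps\,n^3/(n/2)^3=8\sqrt\eps$, given the earlier
blocks. So the number $Z$ of monochromatic blocks among them has
$\E[e^Z]\le e^{16\sqrt\eps\,t}$, and
\begin{equation}\label{eq:monoblocks}
  \E[Z\mid R]\le\Delta+16\sqrt\eps\,t.
\end{equation}

The six transitive orientations of a block form a hexagon, in which neighbors
differ in one variable. For each of the $t$ blocks, choose one of the two sides
of the hexagon at its actual orientation, independently and uniformly. Let $Y$
record the blocks as sets, the order of the remaining candidates, and the chosen
sides. Given $Y$, one variable in each block is undetermined, and these $t$
variables are independent and uniform. Let $Y_{-i}$ be $Y$ without the side of
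block $i$. That side is uniform given $Y_{-i}$.

For any of the eight orientations $\sigma$ of block $i$, let $f_i(\sigma)$ be
the probability, given $Y_{-i}$, that overwriting block $i$ with $\sigma$
produces a member of $R$. Let $f_i^-$, $\bar f_i$ and $f_i^+$ be the minimum,
mean and maximum of $f_i$ on the hexagon.

Suppose that block $i$ is not monochromatic. Then the color of one of its edges,
say $x$, differs from the colors of the other two. The indicator of $R$ factors
over the color classes, and the undetermined variables are independent. So $f_i$
is a function of $x$ times a function of the other two edges. Let $\sigma$ be
cyclic, and let $\tau$ result from $\sigma$ by reversing one edge other than
$x$. Let $\sigma'$ and $\tau'$ result from $\sigma$ and $\tau$ by reversing $x$.
Then $\sigma',\tau,\tau'$ are transitive, and
$f_i(\sigma)f_i(\tau')=f_i(\sigma')f_i(\tau)$. Hence
$f_i(\sigma)f_i^+\ge(f_i^-)^2$, which gives
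\[ f_i(\sigma)\ \ge\ 2f_i^--f_i^+\ \ge\ \bar f_i-2(f_i^+-f_i^-). \]
For monochromatic blocks we use $f_i(\sigma)\ge0$. Since
$\bar f_i=\Pr[R\mid Y_{-i}]$, averaging yields
\begin{equation}\label{eq:nu}
  \nu(R)\ge\mu(R)\Big(1-\frac{\E[Z\mid R]}t\Big)
   -\frac2t\sum_i\E[f_i^+-f_i^-].
\end{equation}

Let $\delta_i$ be the absolute difference of $f_i$ at the two ends of the chosen
side. The hexagon has two edge-disjoint paths from a minimum to a maximum, so
$f_i^+-f_i^-\le3\,\E[\delta_i\mid Y_{-i}]$. Put $\xi_i=1$ if the actual
orientation of block $i$ is the end with the larger value of $f_i$, and
$\xi_i=-1$ otherwise, breaking ties by a fixed rule. Given $Y$, the $\xi_i$ are
independent uniform signs, and $\E[\xi_i\mathbf 1_R\mid Y]=\delta_i/2$. Applying
\eqref{eq:jensen} to $\lambda\sum_i\xi_i$ gives
$\lambda\,\E[\sum_i\xi_i\mid R]\le\Delta+\lambda^2t/2$ for every $\lambda>0$.
Therefore
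\[ \sum_i\E[f_i^+-f_i^-]\le6\mu(R)\,\E\Big[\sum_i\xi_i\Bigm|R\Big]
   \le6\mu(R)\sqrt{2\Delta t}. \]
Substituting this and~\eqref{eq:monoblocks} into~\eqref{eq:nu} proves the lemma,
since $12\sqrt2<17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
We may assume $n\ge6$ and $\log s\le n$. Put $\eps=\sqrt{(\log s)/n}$, and let
$D$ be one of the conjuncts. By Lemma~\ref{lem:products}, $\Mod(D)$ is a
disjoint union of $e^{O(\eps n)}$ products $R$ that are $\eps$-fine. Since $D$
accepts every linear order, the numbers $\mu(R)$ sum to $1$. Their entropy
$\sum_R\mu(R)\ln(1/\mu(R))$ is $O(\eps n)$. Summing Lemma~\ref{lem:corruption}
over the products with $\mu(R)>0$, and using the concavity of the square root,
we get $\nu(\Mod(D))\ge1-O(\sqrt\eps)$. Every tournament in the support of $\nu$
is rejected by some conjunct. Hence $k\cdot O(\sqrt\eps)\ge1$.
\end{proof}

\section{Conclusion \& Future Research}

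We have determined, up to an additive constant, how many non-decomposable
conjunctions per certificate an NNF circuit of polynomial size needs in order to
express linear orders over the comparison variables.

Some restriction on auxiliary variables is necessary for this. Given arbitrarily
many existentially quantified variables, one defect suffices: each transitivity
clause receives its own copies of its variables, one DNNF circuit checks the
clauses, and another checks that the copies agree with the originals. A small
number of them does not help. Expanding $a$ quantifiers into a disjunction
multiplies the size $s$ by $O(2^a)$ and adds no defects to any certificate, so
the bound of Theorem~\ref{thm:lower} holds for $a+\log s+O(1)$.

Three questions remain open. The first is the exact threshold within the window
of Corollary~\ref{cor:threshold}. The second is the least total number of
defects in a circuit of polynomial size, which lies between $\kappa(n)-4$ and
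$O(\log n\log\log n)$. The third is whether Theorem~\ref{thm:plain} holds
without determinism. For plain conjunctions of general DNNF circuits of
polynomial size, we have shown only that at least $\kappa(n)-3$ conjuncts are
needed.

\begin{thebibliography}{99}
\small

\bibitem{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication complexity.
\emph{J. Comput. Syst. Sci.} 68, 2004.

\bibitem{BJS01}
P.~Beame, T.~S. Jayram, and M.~Saks.
Time-space tradeoffs for branching programs.
\emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem{BSSW98}
B.~Bollig, M.~Sauerhoff, D.~Sieling, and I.~Wegener.
Hierarchy theorems for $k$OBDDs and $k$IBDDs.
\emph{Theor. Comput. Sci.} 205, 1998.

\bibitem{BRS93}
A.~Borodin, A.~Razborov, and R.~Smolensky.
On lower bounds for read-$k$-times branching programs.
\emph{Comput. Complexity} 3, 1993.

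\bibitem{BCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{Proc. IJCAI}, 2016.

\bibitem{CGMV20}
A.~Chakrabarti, P.~Ghosh, A.~McGregor, and S.~Vorotnikova.
Vertex ordering problems in directed graph streams.
In \emph{Proc. SODA}, 2020.

\bibitem{Dar01}
A.~Darwiche.
On the tractable counting of theory models and its application to truth
maintenance and belief revision.
\emph{J. Appl. Non-Classical Logics} 11, 2001.

\bibitem{DM02}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
\emph{J. Artif. Intell. Res.} 17, 2002.

\bibitem{DDFGR17}
C.~P. Davis-Stober, J.-P. Doignon, S.~Fiorini, F.~Glineur, and M.~Regenwetter.
Extended formulations for order polytopes through network flows.
arXiv:1710.02679, 2017.

\bibitem{EGK10}
L.~Esperet, J.~Gimbel, and A.~King.
Covering line graphs with equivalence relations.
\emph{Discrete Appl. Math.} 158, 2010.

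\bibitem{FHS78}
S.~Fortune, J.~Hopcroft, and E.~M. Schmidt.
The complexity of equivalence and containment for free single variable program
schemes.
In \emph{Proc. ICALP}, 1978.

\bibitem{dH18a}
R.~de Haan.
Hunting for tractable languages for judgment aggregation.
In \emph{Proc. KR}, 2018. arXiv:1808.03043.

\bibitem{dH18b}
R.~de Haan.
Expressing linear orders requires exponential-size DNNFs.
arXiv:1807.06397, 2018.

\bibitem{JBAAF97}
J.~Jain, J.~Bitner, M.~S. Abadir, J.~A. Abraham, and D.~S. Fussell.
Indexed BDDs: Algorithmic advances in techniques to represent and verify Boolean
functions.
\emph{IEEE Trans. Comput.} 46, 1997.

\bibitem{Jan21}
B.~Janzer.
A note on the orientation covering number.
\emph{Discrete Appl. Math.} 304, 2021.

\bibitem{KBS40}
M.~G. Kendall and B.~Babington Smith.
On the method of paired comparisons.
\emph{Biometrika} 31, 1940.

\bibitem{Kle69}
D.~Kleitman.
On Dedekind's problem: The number of monotone Boolean functions.
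\emph{Proc. Amer. Math. Soc.} 21, 1969.

\bibitem{Raz92}
A.~Razborov.
On the distributional complexity of disjointness.
\emph{Theor. Comput. Sci.} 106, 1992.

\bibitem{Spe71}
J.~Spencer.
Minimal scrambling sets of simple orders.
\emph{Acta Math. Acad. Sci. Hungar.} 22, 1971.

\end{thebibliography}

\end{document}
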